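# Deterministic and Randomized First-Order Methods for Quasi-Convex $(L_0,L_1)$-Smooth Optimization: Tight Deterministic Bounds and a Polynomial Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normalized Gradient Descent has the same convergence guarantee on quasi-convex $(L_0,L_1)$-smooth functions as on convex ones. We determine how fast an arbitrary deterministic first-order method can make the gradient small on the quasi-convex class. Let $R$ bound the initial distance to a minimizer and let $\varepsilon\le \min\{L_0R,L_0/L_1\}$. Up to logarithmic factors, the dimension-free deterministic complexity of reaching $\|\nabla f\|\le\varepsilon$ is
$$\frac{L_0R}{\varepsilon}+\Big(\frac{L_0L_1R^2}{\varepsilon}\Big)^{2/3}+(L_1R)^{3/2}.$$
We also give a randomized method whose expected cost is at most the $4/5$-th power of this quantity, again up to logarithms. Randomization therefore gives a polynomial speed-up, although the objective is smooth and the oracle is exact. For functions with Lipschitz gradient, our lower bound shows that gradient descent is nearly optimal among deterministic methods even under quasi-convexity.

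**Keywords:** Generalized Smoothness · Quasi-Convexity · Lower Bounds · Randomization.

## 1 Introduction

### 1.1 Related Works

The $(L_0,L_1)$-smoothness condition [1,2] lets the curvature grow with the gradient norm. For convex functions, the complexity of reaching objective gap $\varepsilon$ is $\tilde\Theta(\sqrt{L_0R^2/\varepsilon}+L_1R)$ [3]. For convex functions with Lipschitz gradient, acceleration is possible even from gradient directions or comparisons [4].

The standard method for quasi-convex functions is Normalized Gradient Descent (NGD) [5,6]. Kovalev and Stonyakin [7], extending the convex analysis in [8], show that it reaches gap $\varepsilon$ in $O(L_0R^2/\varepsilon+L_1^2R^2)$ steps, even with inexact directions. Running it to gap $\varepsilon R$ and then using gradient descent gives $\|\nabla f\|\le\varepsilon$ after
$$O\big(L_0R/\varepsilon+(L_1R)^2\big)\tag{1}$$
queries. This leaves open what the best method can do on the class of [7].

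The answer depends on whether the method is randomized. In unbounded dimension, randomization does not change the optimal exponents for smooth convex minimization [9,10] or for finding stationary points of functions with Lipschitz gradient [11]. Gaps are known in other settings, including dimension one [12] and nonsmooth nonconvex problems [13]. We know of no earlier polynomial gap for dimension-free gradient minimization of a smooth function with an exact first-order oracle.

### 1.2 Our Contribution

Write $Q_0=L_0R/\varepsilon$ and $Q_1=L_1R$.

1. We prove that every deterministic method needs $\tilde\Omega\big(Q_0+(Q_0Q_1)^{2/3}+Q_1^{3/2}\big)$ queries (Theorem 3).
2. We give a deterministic method matching this bound (Theorem 1). It improves (1) polynomially whenever $Q_1$ is polynomially larger than $\sqrt{Q_0}$.
3. A randomized variant needs $\tilde O(Q_0^{4/5}+Q_1^{6/5})$ queries in expectation (Theorem 2). This proves the separation.

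| Regime | Bound (1) | Deterministic, tight | Randomized, upper bound |
|---|---|---|---|
| $Q_1\le Q_0^{1/2}$ | $Q_0$ | $Q_0$ | $Q_0^{4/5}$ |
| $Q_0^{1/2}\le Q_1\le Q_0^{4/5}$ | $Q_1^2$ | $(Q_0Q_1)^{2/3}$ | $Q_0^{4/5}+Q_1^{6/5}$ |
| $Q_0^{4/5}\le Q_1\le Q_0$ | $Q_1^2$ | $Q_1^{3/2}$ | $Q_1^{6/5}$ |

Our methods use exact values and gradients. The lower bound also applies to the weaker direction and comparison oracles of [7]. We do not prove a randomized lower bound.

## 2 Problem Statement and Assumptions

Let $f:\mathbb R^d\to\mathbb R$ be differentiable, with a minimizer $x^*$ satisfying $\|x_0-x^*\|\le R$. We seek a point with $\|\nabla f(x)\|\le\varepsilon$.

**Assumption 1 (Quasi-convexity).** The sets $C_T=\{f\le T\}$ are convex. Equivalently, $f(y)\le f(x)$ implies $\langle\nabla f(x),y-x\rangle\le0$.

**Assumption 2 ($(L_0,L_1)$-smoothness).** For all $x,y$,
$$\|\nabla f(x)-\nabla f(y)\|\le\Big(L_0+L_1\sup_{z\in[x,y]}\|\nabla f(z)\|\Big)\|x-y\|.$$

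**Assumption 3 (Oracle).** A query at $x$ returns $f(x)$ and $\nabla f(x)$. The method knows $L_0>0$, $L_1\ge0$, $R$ and $\varepsilon$.

Throughout, $Q_0\ge\max\{1,Q_1\}$, and tildes hide powers of $\log(2Q_0)$. A method *halts*, together with all its subroutines, as soon as it queries a point with gradient norm at most $\varepsilon$. Let $\mathcal N_{\rm det}$ be the smallest number of queries within which some deterministic method halts on every such $f$, in every dimension. Define $\mathcal N_{\rm rand}$ likewise, using the expected number of queries. The closed ball of radius $r$ about the origin is $\mathbb B(r)$.

We use the following inequality from [2], stated also as Lemma 1 of [7].

**Lemma 1.** *Under Assumption 2,*
$$f(x+v)\le f(x)+\langle\nabla f(x),v\rangle+\tfrac12\big(L_0+L_1\|\nabla f(x)\|\big)e^{L_1\|v\|}\|v\|^2.$$

In particular, with $G=\|\nabla f(x)\|$,
$$f\big(x-s\nabla f(x)/G\big)\le f(x)-sG/2\qquad\text{for }0\le s\le\min\{1/(4L_1),\,G/(4L_0)\}.\tag{2}$$
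Let $\mathrm{GD}(x,r)$ make $\lceil4L_0r/\varepsilon\rceil$ equal normalized gradient steps of total length $r$. By (2), it either halts or decreases $f$ by at least $\varepsilon r/2$.

## 3 Sweeping the Sublevel Sets

A *cut* is an affine function $a$ with $\|\nabla a\|=1$. It is *valid at level $T$* if $a\le0$ on $C_T$. Every NGD step produces a cut. The next lemma either pushes a cut deeper or finds a large gradient.

**Lemma 2.** *Let $0<\eta\le1/(4L_1)$, $\delta\ge L_0\eta^2$ and $D\ge\eta$. Suppose that $a$ is valid at level $T$, $a(z)=D$ and $f(x)\le T-\delta$. With $O\big(\sqrt{D/\eta}\,\log^3(2\|x-z\|/\eta)\big)$ queries, one can deterministically find one of the following:*

1. *a point $b\in C_T$ with $\|\nabla f(b)\|\ge8\delta/\eta$ and $\|b-z\|\le\|x-z\|$;*
2. *a cut $a'$, valid at level $T-\delta$, with $a'(z)\ge D+\eta/100$.*

*Proof.* See Subsection 5.1.

The proof uses estimate sequences [5] in the quadratic-averaging form of [14], with a bisection in the spirit of [15]. The algorithm below updates its cuts by cyclic dual block ascent, as in Dykstra's method [16].

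---

**Algorithm 1: Sweep**

**Require:** $x_0$, $R$, a number $K\ge\max\{2,4L_1R\}$, an integer $1\le n\le K^2$, a number $\delta_0\ge L_0R^2/K^2$, and a routine Lower that decreases $f$ by at least $2\delta_0$. Put $\eta=R/K$, $w=R/\sqrt n$ and $M=w/\eta\ge1$.

1. For $0\le j<n$, set $u_j=\nabla f(x_j)/\|\nabla f(x_j)\|$ and $x_{j+1}=x_j-wu_j$, and record the cut $\langle u_j,\cdot-x_j\rangle$. Let $x$ be the best queried point and $T=f(x)$.
2. In *deterministic mode*, keep all $k=n$ cuts and put $D=w$, $z_0=x_0$. In *randomized mode*, keep $k=1$ cut, with uniformly random index $j$, and put $D=nw$, $z_0=x_j+Du_j$.
3. For the current cuts $a_1,\dots,a_k$, let $\Phi$ and $\bar y$ denote the minimum and minimizer of $\sum_i a_i(y)+\|y-z_0\|^2/(2D)$. Let $\Phi_0$ be the initial value. Set $\delta=\delta_0$ and $x\gets\mathrm{Lower}(x)$.
4. Perform $\lceil620M\rceil$ rounds. In each round, for $j=1,\dots,k$:
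   - If $\Phi>\Phi_0+3kw$, return $x$.
   - If $|a_i(\bar y)-a_j(\bar y)|\ge3D$ for some $i$, overwrite the one of these two cuts that is smaller at $\bar y$ by the other.
   - Otherwise apply Lemma 2 to $a_j$ and the point $z\in\bar y+\mathbb R\nabla a_j$ with $a_j(z)=8D$. In case 2, replace $a_j$ by $a'$. In case 1, *abort* the round: restore its initial cuts, set $x\gets b-\eta\nabla f(b)/\|\nabla f(b)\|$, and double $\delta$.

   After a completed round, set $T\gets T-\delta$, then $\delta\gets\max\{\delta/2,\delta_0\}$ and $x\gets\mathrm{Lower}(x)$.
5. Return $x$.

---

**Lemma 3.** *Suppose that Lower moves its argument by at most $K^2R$. Then Sweep calls Lower $O(M)$ times, makes $O(n+Mk\sqrt{D/\eta}\log^3K)$ other queries, and keeps $\|x-x_0\|=O(MK^2R)$.*

*Fix $y$ with $\|y-x_0\|\le R$. The following holds always in deterministic mode, and with probability at least $1/2$ in randomized mode. Sweep either halts or returns $x$ with*
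$$f(x)<f(y)\qquad\text{or}\qquad f(x)\le f(x_0)-2^{20M}\delta_0,$$
*and it halts if $y$ minimizes $f$.*

*Proof.* See Subsection 5.2.

**Theorem 1.** *Under Assumptions 1–3, $\mathcal N_{\rm det}=\tilde O\big(Q_0+(Q_0Q_1)^{2/3}+Q_1^{3/2}\big)$.*

**Theorem 2.** *Under Assumptions 1–3, $\mathcal N_{\rm rand}=\tilde O\big(Q_0^{4/5}+Q_1^{6/5}\big)$.*

*Proof.* See Subsection 5.3.

At least half of the NGD cuts pass close to $x^*$, and such a cut can be pushed only a few times. The randomized method guesses one of them. The deterministic method has to push them all.

## 4 A Lower Bound for Deterministic Methods

We now state the main result.

**Theorem 3.** *Under Assumptions 1–3,*
$$\mathcal N_{\rm det}=\tilde\Theta\big(Q_0+(Q_0Q_1)^{2/3}+Q_1^{3/2}\big),\qquad\text{and consequently}\qquad\mathcal N_{\rm rand}=\tilde O\big(\mathcal N_{\rm det}^{4/5}\big).$$
*If $L_1=0$ and the distance bound is replaced by $f(x_0)-f^*\le\Delta$, every deterministic method needs $\Omega(L_0\Delta/\varepsilon^2)$ queries, up to powers of the logarithm of this quantity.*

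*Proof.* See Subsection 5.7.

The lower bounds follow by rescaling the next lemma. From now on $N=2^h$, where $h$ exceeds a sufficiently large absolute constant, and $X\lesssim Y$ means $X\le h^CY$ for an absolute constant $C$.

**Lemma 4.** *Let $\bar\eta\in[1,\infty]$. For every deterministic method there is a quasi-convex $f:\mathbb R^{2N}\to\mathbb R$ with locally Lipschitz gradient such that:*

1. *$\|\nabla^2f\|\lesssim1+\|\nabla f\|/\bar\eta$ almost everywhere;*
2. *$\|\nabla f\|\gtrsim1$ at the first $N$ queries;*
3. *$f(0)-f^*\lesssim N$, and some minimizer satisfies $\|x^*\|\lesssim\min\{N,\ \bar\eta^{1/2}N^{3/4},\ \bar\eta N^{2/3}\}$.*

*Proof.* See Subsections 5.4–5.6.

As in the classical resisting oracle [9,11], we introduce one new orthogonal direction per query. Our adversary also changes the shape of the sublevel sets. At each scale it keeps only the faces that the method has touched, and it moves only those faces inward.

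## References

1. Zhang, J., He, T., Sra, S., Jadbabaie, A.: Why gradient clipping accelerates training. arXiv:1905.11881.
2. Chen, Z., Zhou, Y., Liang, Y., Lu, Z.: Generalized-smooth nonconvex optimization is as efficient as smooth nonconvex optimization. arXiv:2303.02854.
3. Rudomanov, M., Fomin, I., Gasnikov, A., Stonyakin, F.: Descending Everest, Part I. arXiv:2610.21461.
4. Richtárik, P., Mahran, A.: Near-optimal smooth convex optimization with a comparison oracle. arXiv:2611.29533.
5. Nesterov, Y.: Lectures on Convex Optimization. Springer (2018).
6. Hazan, E., Levy, K., Shalev-Shwartz, S.: Beyond convexity: stochastic quasi-convex optimization. arXiv:1507.02030.
7. Kovalev, E., Stonyakin, F.: Normalized first-order methods for (quasi)-convex $(L_0,L_1)$-smooth optimization with inexact gradients. arXiv:2607.26969.
8. Vankov, D., Rodomanov, A., Nedich, A., Sankar, L., Stich, S.: Optimizing $(L_0,L_1)$-smooth functions by gradient methods. arXiv:2410.10800.
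9. Nemirovsky, A., Yudin, D.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983).
10. Woodworth, B., Srebro, N.: Lower bound for randomized first order convex optimization. arXiv:1709.03594.
11. Carmon, Y., Duchi, J., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. arXiv:1710.11606.
12. Chewi, S., Bubeck, S., Salim, A.: On the complexity of finding stationary points of smooth functions in one dimension. arXiv:2209.07513.
13. Jordan, M., Kornowski, G., Lin, T., Shamir, O., Zampetakis, M.: Deterministic nonsmooth nonconvex optimization. COLT (2023).
14. Drusvyatskiy, D., Fazel, M., Roy, S.: An optimal first order method based on optimal quadratic averaging. SIAM J. Optim. (2018).
15. Hinder, O., Sidford, A., Sohoni, N.: Near-optimal methods for minimizing star-convex functions and beyond. arXiv:1906.11985.
16. Dykstra, R.: An algorithm for restricted least squares regression. J. Amer. Statist. Assoc. (1983).

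## 5 Missing Proofs

### 5.1 Proof of Lemma 2

Put $\gamma=\eta/50$, $m=\sqrt{D/\gamma}$ and $\psi(y)=(\|y-z\|^2-D^2)/(2D)$. We maintain a model
$$\psi(y)\ge\sigma+\|y-c\|^2/(2D)\qquad(y\in C_{T-\delta}).\tag{3}$$
Initially $\sigma=0$ and $c=z-D\nabla a$. For this $c$ we have $\psi(y)=\|y-c\|^2/(2D)-a(y)$. Hence (3) holds, and $\psi\ge-a\ge0$ on $C_T$.

It suffices to reach $\sigma\ge\gamma$. Indeed, the inequality in (3) is affine in $y$, and it then defines a half-space containing $C_{T-\delta}$ whose distance from $z$ is at least $\sqrt{D^2+2D\gamma}\ge D+\eta/100$. This is case 2.

Let $\ell=1+4\log(1+\psi(x)/\gamma)$. Define
$$\Lambda(y)=\log\big(1+\psi(y)/\gamma\big)+\ell\,\big(f(y)-T+\delta\big)_+^2/\delta^2$$
on $C_T$, and $\Lambda=+\infty$ elsewhere. Then $\Lambda\ge0$ and $\Lambda(x)\le\ell/4$.

**Local estimate.** Suppose $\Lambda(b)\le\Lambda(x)$. Then $f(b)\le T-\delta/2$ and $\|b-z\|\le\|x-z\|$. Unless $b$ gives case 1, Lemma 1 yields, for $\|v\|\le\eta$,
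$$f(b+v)-f(b)\le\langle\nabla f(b),v\rangle+3\delta\|v\|^2/\eta^2,$$
and the right side has absolute value at most $11\delta\|v\|/\eta$. Thus $b+\mathbb B(2\gamma)\subset C_T$. Hence $a(b)\le-2\gamma$ and $E:=\psi(b)+\gamma\ge3\gamma$.

Put $p=\nabla\Lambda(b)$. Concavity of the logarithm and $(s+t)_+^2\le s_+^2+2s_+t+t^2$ give, for $\|v\|\le\gamma$,
$$\Lambda(b+v)-\Lambda(b)-\langle p,v\rangle\le\Big(\frac1{2DE}+\frac{124\ell}{\eta^2}\Big)\|v\|^2\le\frac{\ell}{\gamma^2}\|v\|^2.\tag{4}$$

**One iteration.** We keep a point $x'$ with $\Lambda(x')\le\Lambda(x)$, initially $x$. If $\Lambda(c)\le\Lambda(x')$, take $b=c$. Otherwise bisect $[x',c]$ to find $b$ and $b'=b+s(c-x')$ with
$$\Lambda(b)\le\Lambda(x')<\Lambda(b'),\qquad0<s\le\min\{1,\gamma^2/(12\ell\|c-x'\|^2)\}.$$
Stop if $b$ gives case 1. Otherwise $\langle p,c-b\rangle\ge-1/12$, trivially if $b=c$ and by (4) if not. Applying (3) at $x$ shows that $\|c-x'\|\le3\|x-z\|$. The search therefore takes $O(\log(2\|x-z\|/\eta))$ queries.

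If $\|p\|\ge1/(\gamma\sqrt m)$, obtain the new $x'$ by moving from $b$ a distance $\gamma/(2\ell\sqrt m)$ along $-p$. By (4), $\Lambda(x')$ decreases by at least $1/(4\ell m)$. This happens at most $\ell^2m$ times.

Otherwise consider the quadratic
$$\psi(b)+E\langle p,y-b\rangle+\frac{\|y-b\|^2}{2D}=\psi(y)+\frac{2\ell E\,(f(b)-T+\delta)_+}{\delta^2}\langle\nabla f(b),y-b\rangle.$$
By quasi-convexity it is at most $\psi$ on $C_{T-\delta}$. Average it with the model, giving it weight $\alpha=\gamma/(8mE)\le1/2$. While $\sigma<\gamma$ we have $\psi(b)-\sigma\ge E/3$, so the minimum of the model grows by at least
$$\alpha\big(\psi(b)-\sigma+E\langle p,c-b\rangle\big)-\alpha^2E^2D\|p\|^2\ge\frac{\gamma}{32m}-\frac{\gamma}{64m}.$$
After $\lceil64m\rceil$ such updates, $\sigma\ge\gamma$. There are $O(\ell^2m)$ iterations in total. ∎

### 5.2 Proof of Lemma 3

At the start of every round, all cuts are valid at level $T$ and $f(x)\le T-2\delta$. After an aborted round this follows from (2). After a completed round it follows from the updates of $T$, $\delta$ and $x$. Within a round, all cuts are valid at level $T-\delta$, and the unprocessed ones remain valid at level $T$.

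**Progress.** An overwrite raises $\Phi$ by at least $3D-\frac D2\|\nabla a_i-\nabla a_j\|^2\ge D\ge\eta$.

Now consider a call to Lemma 2. Direct computation gives $\Phi_0=-kD/2$ in deterministic mode and $\Phi_0=D/2$ in randomized mode. Since $\|\bar y-z_0\|\le kD$ and $w\le D$, the mean of the numbers $a_i(\bar y)$ lies in $[-kD,\,3.5D]$. The number $a_j(\bar y)$ is within $3D$ of this mean.

Put $z^\circ=\bar y+D\nabla a_j=z_0-D\sum_{i\ne j}\nabla a_i$. Then $z=z^\circ+s\nabla a_j$, where $s=8D-a_j(z^\circ)$ is nonnegative and $O(kD)$. With the other cuts fixed, $\Phi$ equals $a_j(z^\circ)$ plus a constant. In case 2,
$$a'(z^\circ)\ge a'(z)-s\ge a_j(z^\circ)+\eta/100.$$
So each completed round raises $\Phi$ by at least $k\eta/100$.

**Cost.** We have $\|z-x_0\|=O(kD)=O(KR)$. Each round therefore increases $\|x-x_0\|$ by $O(K^2R)$. This gives the distance bound, and Lemma 2 gives the query bound.

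**Guarantee.** Let $T_0\le f(x_0)$ be the initial value of $T$. If $T_0<f(y)$, there is nothing to prove. Otherwise $v_j=\langle u_j,x_j-y\rangle\ge0$ for all $j<n$. The usual NGD identity
$$\|x_j-y\|^2=\|x_0-y\|^2-2w\sum_{i<j}v_i+jw^2$$
shows that $\|x_j-y\|^2\le2R^2$ and that the mean of the $v_j$ is at most $w$. We claim that
$$\|y-z_0\|^2/(2D)\le\Phi_0+3kw.\tag{5}$$
In deterministic mode, the left side minus $\Phi_0$ is at most $kw$. In randomized mode it equals $v_j+\|y-x_j\|^2/(2D)\le v_j+w$, so (5) holds with probability at least $1/2$.

Assume (5), and suppose that Sweep returns $x$ with $f(x)\ge f(y)$. All current cuts are nonpositive at $y$, so $\Phi\le\Phi_0+3kw$. Thus the return was not early, and at most $300M$ rounds were completed. Consequently $\delta\ge2^{20M}\delta_0$ and $f(x)\le T_0-2^{20M}\delta_0$.

Finally, let $y$ be a minimizer and choose $j$ with $v_j\le w$. The point $y+v_ju_j$ lies on the tangent hyperplane at $x_j$, so its value is at least $f(x_j)$ by quasi-convexity and continuity. Lemma 1 gives
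$$T_0-f^*\le L_0w^2e^{L_1w}\le M^2e^{M/4}\delta_0<2^{20M}\delta_0.$$
Hence Sweep cannot return, and it must halt. ∎

### 5.3 Proofs of Theorems 1 and 2

**Theorem 1.** Use deterministic mode with
$$K=4\max\{Q_1,\sqrt{Q_0}\},\qquad M_*=\min\{K,(K^2/Q_0)^{4/3}\},\qquad n=\lceil K^2/M_*^2\rceil.$$
Then $M_*/\sqrt2\le M\le M_*$. Take $\delta_0=L_0\eta^2$ and $\mathrm{Lower}=\mathrm{GD}(\cdot,4\delta_0/\varepsilon)$. This routine moves by at most $R$ and costs $O(1+Q_0^2/K^2)$ queries. By Lemma 3, Sweep halts after
$$\tilde O\big(K^2/\sqrt M+M+MQ_0^2/K^2\big)=\tilde O\big(K^{3/2}+(KQ_0)^{2/3}\big)$$
queries. Substituting $K$ proves the theorem. ∎

**Theorem 2.** Call $(R,K)$ *admissible* if $4L_1R\le K$ and $4L_0R/\varepsilon\le K^{3/2}$. In that case $(R/\sqrt K,K^{2/3})$ is admissible too. For an admissible pair, a *trial* is a randomized Sweep with
$$n=\lceil K^{6/5}\rceil,\qquad\delta_0=\frac{\varepsilon R}{4\sqrt K},\qquad\mathrm{Lower}=\mathrm{Descend}\big(\cdot,R/\sqrt K,K^{2/3}\big).$$

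The routine $\mathrm{Descend}(x,R,K)$ decreases $f$ by at least $\varepsilon R/2$, unless it halts. If $K$ is below a large absolute constant $K_*$, it runs $\mathrm{GD}(x,R)$. Otherwise it repeats trials from $x$ until one achieves this decrease. After each failed trial, with probability $K^{-3/10}$, it instead finishes by running $\mathrm{GD}(x,R)$.

Here $M=\Theta(K^{2/5})$ and $D/\eta=O(K^{8/5})$. By induction and Lemma 3, Descend moves its argument by at most $K^3R$. Each trial makes $O(K^{2/5})$ recursive calls and $O(K^{6/5}\log^3K)$ other queries in expectation, including the possible run of GD.

Call an invocation of Descend *regular* if $\mathrm{GD}(x,R)$ would not halt. For a regular invocation, apply Lemma 3 with $y$ equal to the output of GD. Since $2^{20M}\delta_0\ge\varepsilon R/2$, the expected number of trials is at most two. In an irregular invocation, each failed trial halts the whole method with probability $K^{-3/10}$. At a given recursion depth, the expected total number of these failures is therefore at most $K^{3/10}$.

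At the top level, put $K_0=\max\{K_*,4Q_1,(4Q_0)^{2/3}\}$ and repeat trials from $x_0$ until halting. Let $n_j$ be the expected number of trials at depth $j$, where $K_j=K_0^{(2/3)^j}$. Lemma 3 gives $n_0\le2$, and the preceding paragraph gives
$$n_{j+1}\le CK_j^{2/5}n_j+K_{j+1}^{3/10}.$$
Hence $n_j\le2(C+1)^j\prod_{i<j}K_i^{2/5}$. Finally, $K_j^{6/5}\prod_{i<j}K_i^{2/5}=K_0^{6/5}$ and the depth is $O(\log\log K_0)$. The expected cost is $\tilde O(K_0^{6/5})$. ∎

### 5.4 From a Tree of Convex Sets to a Smooth Function

Let $e_1,\dots,e_N$ be orthonormal. Let $\mathcal P$ be the cone they generate and $O_\circ=\{y:\langle e_j,y\rangle\ge0\ \forall j\}$. An *upper set* is a nonempty closed convex set $S$ with $S+O_\circ=S$. Its inner normals lie in $\mathcal P$. A sum of vectors from $\mathcal P$ is at least as long as each summand.

Take the complete binary tree with leaves $1,\dots,N$, and identify each node with its set of leaves. For a node $I$ of height $i$, put
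$$\tau_I=\tau_i=2^i,\qquad\eta_I=\eta_i=\min\{2^{i/2},\bar\eta\}.$$
Let $m=2h$. Suppose each non-root node has upper sets $A_I^1,\dots,A_I^m$ (*entry sets*) and $Z_I$ (*exit set*), and write $A_I=A_I^m$. The root has one upper set $A_{\rm root}$. Assume:

- **(S1)** $Z_I\subset A_I^l$ for all $l$.
- **(S2)** $(1-\frac1h)Z_I+\frac1hA_I+\mathbb B(3\eta_I)\subset Z_J$ for each child $J$ of a non-root node $I$.
- **(S3)** $\operatorname{dist}(x,Z_J)\lesssim\tau_J$ for $x\in A_I$ and each child $J$ of any node $I$.

**Schedule.** A non-root node of height $i$ occupies a time interval. It consists, in order, of $m$ entry slots, one idle slot, the intervals of its children, and one exit slot. Each slot has length $\tau_i$, so the total length is $T_i=(m+2)(i+1)2^i$. The children of the root occupy $[0,\bar t]$, where $\bar t=2T_{h-1}$. A node is *current* in the interior of its interval and *past* from its end onward.

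**Ramps.** Put $q=5h$ and $\Psi(z)=(2z-1)_+^q$. Let $\beta$ equal $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\beta'(s)=c_q(4s(1-s))^q$ in between. Here $c_q\le2q+1$. We have
$$\beta'\lesssim\beta+2^{-q},\qquad|\beta''|\lesssim\beta'+2^{-q},\qquad\Psi''\lesssim\Psi'+2^{-q}\ \text{ on }(-\infty,1].\tag{6}$$
The first bound is immediate for $s\le1/8$, and otherwise follows from $\beta(s)\ge s\beta'(s)/(q+1)$. The others follow from $y^{p-1}\le2y^p+2^{1-p}$ on $[0,1]$.

**Penalties.** For a non-root node, define
$$\hat g_I(x)=\inf_{0\le\sigma\le1}\Big\{h\sigma+\eta_I^{-1}\operatorname{dist}\big(x,(1-\sigma)Z_I+\sigma A_I+\mathbb B(2\eta_I)\big)\Big\},$$
and let $g_I(x)=\min_y\{\hat g_I(y)+\|x-y\|^2/(2\eta_I^2)\}$ be its Moreau envelope. The function $g_I$ is convex, nonnegative and $\eta_I^{-1}$-Lipschitz. Its gradient is $\eta_I^{-2}$-Lipschitz and lies in $-\mathcal P$. Since $\hat g_I-\frac12\le g_I\le\hat g_I$, conditions (S1) and (S2) give
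$$g_I=0\text{ on }Z_I+\mathbb B(2\eta_I),\qquad g_I\le h\text{ on }A_I+\mathbb B(\eta_I),\qquad g_I\ge\tfrac12\text{ outside }Z_J\tag{7}$$
for each child $J$. If the idle slot of $I$ begins at $t_I$, put
$$\pi_I(x,t)=\frac{\eta_I\,g_I(x)}{10(m+2)h^3}\int_{-\infty}^{(t-t_I)/\tau_I}\beta(s)\,ds,\qquad\Pi_i=\sum_{\operatorname{height}(I)<i}\pi_I.$$

**The function.** Each entry or exit set $S$ defines a *constraint*. If its node has height $i$ and its slot begins at $t_S$, set
$$E_S=\operatorname{dist}(x,S)+\Pi_i(x,t)+\frac{\eta_i}{10}\tanh\frac{t-t_S}{T_i},\qquad\kappa_S=\frac1{\eta_i}\,\beta\Big(\frac{t-t_S}{\tau_i}\Big).$$
For the root constraint, set $E=\operatorname{dist}(x,A_{\rm root})+\Pi_h+\eta_ht/(20\bar t)$ and $\kappa=1/\eta_h$. Define
$$F(x,t)=\sum_S\Psi(\kappa_SE_S),\qquad\lambda(x)=\max\{t\le2\bar t:F(x,t)\le1\},$$
$$f=H\circ\lambda,\qquad H(t)=\int_t^\infty\beta(2-s/\bar t)\,ds.$$

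**Lemma 5.** *The function $f$ is quasi-convex, has a locally Lipschitz gradient, and satisfies property 1 of Lemma 4. Moreover, $\|\nabla f\|\gtrsim1$ wherever $\lambda\le\bar t$, and any point common to all the sets minimizes $f$. If $F(x,t)=1$ and $t\le\bar t$, then $\lambda(x)=t$ and $\nabla f(x)=\nabla_xF/\partial_tF$.*

*Proof.* The function $F$ is convex in $x$, nondecreasing in $t$, and zero for sufficiently negative $t$ at any fixed $x$. Hence $f$ is well defined and quasi-convex. At a common point of the sets, $F(x,2\bar t)=0$, so $f(x)=0=\min f$.

Fix $(x,t)$ with $F(x,t)=1$ and $t\le2\bar t$. Dots denote time derivatives. Call a constraint *active* if $z=\kappa E\ge1/2$. Note that $z\le1$ for every constraint.

*Step 1: active constraints.* Every finished slot gives $\operatorname{dist}(x,S)\le\eta_i$. By (7), the penalties of past nodes vanish near $x$, and each current node has $\pi_I\le\eta_I/(10h)$. Thus
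$$\Pi_i(x,t)\le\eta_i/10.\tag{8}$$
An active constraint therefore has $\operatorname{dist}(x,S)\ge0.3\eta_i$. In particular $F$ is $C^{1,1}$ near $(x,t)$.

If an active constraint belongs to a non-root node $I$, then $x\notin Z_I$ by (S1). By (S2), the parent of $I$ is not past, so it is current or is the root. Hence there are $\lesssim1$ active constraints, and each has $E\lesssim\tau_i$ by (S3).

*Step 2: the local scale.* Let $J$ be the lowest current non-root node with $x\notin Z_J$, and let $j$ be its height. If there is none, put $j=h$. Write $\eta=\eta_j$ and $\tau=\tau_j$. All penalties of height below $j$ vanish near $(x,t)$, and active constraints have height $i\ge j-1$.

The sequences $1/\eta_i$, $1/\tau_i$ and $\eta_i/\tau_i$ are nonincreasing. The Hessian of a distance function to a convex set is bounded by the reciprocal distance. So every active constraint satisfies
$$\|\nabla E\|\lesssim1,\quad\|\nabla^2E\|\lesssim\frac1\eta,\quad\|\nabla\dot E\|\lesssim\frac1\tau,\quad|\ddot E|\lesssim\frac\eta{\tau^2},\quad\frac\eta\tau\lesssim\dot E\lesssim\frac\eta\tau.\tag{9}$$
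Spatial Hessians are understood for almost every $x$.

Only the lower bound on $\dot E$ needs comment. If $i\le j+1$, it comes from the last summand of $E$, since the argument of $\tanh$ is at most $4$. If $i\ge j+2$, then $\Pi_i$ contains the penalty of the parent of $J$. That parent has finished its idle slot, and its function $g$ is at least $1/2$ by (7).

*Step 3: differentiation.* For an active constraint, $\kappa\ge1/(2E)\ge N^{-2}$, and so $2^{-q}E\le\kappa$. By (6), $\dot\kappa\lesssim\kappa/\tau_i$ and $|\ddot\kappa|E\lesssim\dot\kappa E/\tau+\kappa/\tau^2$. With (9), this gives
$$\frac{\kappa\eta}\tau\lesssim\dot z\lesssim\min\Big\{\kappa,\frac1\tau\Big\},\qquad|\ddot z|\lesssim\frac{\dot z}\tau,$$
$$\|\nabla z\|\lesssim\kappa\lesssim\frac1\eta,\qquad\|\nabla^2z\|\lesssim\frac\kappa\eta,\qquad\|\nabla\dot z\|\lesssim\frac\kappa\tau.$$

Put $\Sigma=\sum\Psi'(z)\kappa$. Since $\Psi'\ge\Psi$ and $F=1$, we have $\Sigma\ge N^{-2}$. All spatial gradients lie in $-\mathcal P$, and the active distance functions have unit gradients. Therefore $\Sigma\lesssim\|\nabla F\|\lesssim\Sigma$. Summing over the active constraints and using (6),
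$$\frac{\Sigma\eta}\tau\lesssim\dot F\lesssim\Sigma,\qquad\|\nabla^2F\|\lesssim\frac\Sigma\eta,\qquad\|\nabla\dot F\|\lesssim\frac\Sigma\tau,\qquad|\ddot F|\lesssim\frac{\dot F}\tau.$$

In particular $\dot F>0$. So $\lambda(x)=t$, and near $x$ we have $f=H\circ\tilde\lambda$, where $\tilde\lambda$ is the implicit solution of $F=1$. Its gradient norm $G=\|\nabla F\|/\dot F$ satisfies $1\lesssim G\lesssim\tau/\eta$, and
$$\|\nabla^2\tilde\lambda\|\le\frac{\|\nabla^2F\|+2G\|\nabla\dot F\|+G^2|\ddot F|}{\dot F}\lesssim\frac G\eta+\frac{G^2}\tau\lesssim\frac G\eta.$$
By (6), $|H''|\lesssim(|H'|+2^{-q})/\bar t$. Hence $\|\nabla^2f\|\lesssim1+|H'|G/\eta$. The last term is $\lesssim1$ if $\eta=\sqrt\tau$, and equals $\|\nabla f\|/\bar\eta$ otherwise. Also $H'=-1$ for $t\le\bar t$, which gives the claims about $\nabla f$.

At all remaining points, $F(x,2\bar t)<1$ and $f$ vanishes in a neighborhood. ∎

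### 5.5 A Polyhedron Built Online

Let points $x_1,\dots,x_N\in\mathbb R^{2N}$ arrive in order. After $x_k$ arrives, choose by a fixed rule a unit vector $e_k$ orthogonal to
$$V_k=\operatorname{span}\{x_1,\dots,x_k,e_1,\dots,e_{k-1}\}.$$

**Lemma 6.** *Let $r>0$, $0<\theta\le1$ and $O=O_\circ+\mathcal M$, where $\mathcal M\subset\mathcal P$ is a compact convex set in the span of the vectors $e_j$ already chosen. Suppose that $n$ of the subsequent points are registered, each with $\operatorname{dist}(x_k,O)\le5hr$. One can build online a polyhedron $A\supset O$, given by at most $2n$ inequalities, and a vector $v\in\mathcal P$, such that:*

1. *the projection $p_k$ of a registered point $x_k$ onto the final $A$ lies in $O+\mathbb B(r)$ and does not depend on later points;*
2. *each defining unit inner normal $u$ lies in $\mathcal P$, and either $\langle u,v\rangle\ge1$ or $\langle u,e_k\rangle\ge\theta/2$ for some registered $k$;*
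3. *$\|v\|\lesssim n\theta^2$ and $\|v\|^2\lesssim n\theta^2$.*

*Proof.* Start with $A=\mathbb R^{2N}$ and $v=0$. We maintain $O\subset A$ and
$$p_j\in A\cap(O+\mathbb B(r))\cap(O-rv)\quad\text{for all registered }j.\tag{10}$$
To register $x_k$, let $p$ minimize
$$\|y-x_k\|^2+\theta^{-2}\operatorname{dist}(y,O-rv)^2\quad\text{over }y\in A\cap(O+\mathbb B(r)).$$
Orthogonal projection onto $V_k$ maps each of the three sets into itself. So $p\in V_k$, and it can be computed without knowing $e_k,\dots,e_N$.

Put $s=\theta^{-2}(\operatorname{proj}_{O-rv}p-p)$. Since $A$ meets the interior of $O+\mathbb B(r)$, optimality gives
$$p-x_k=s+\nu+\nu',$$
where $\nu$ and $\nu'$ are inner normals at $p$ to $A$ and to $O+\mathbb B(r)$. Take $\nu'$ as short as possible. All three vectors lie in $\mathcal P\cap V_k$. Add to $A$ the inequalities
$$\langle\nu',y-p\rangle\ge0,\qquad\langle s,y-p-\theta^2s\rangle+\theta\|s\|\langle e_k,y\rangle\ge0,\tag{11}$$
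omitting any with zero normal. Set $p_k=p+\theta\|s\|e_k$ and $v_+=v+\theta^2s/r$.

The first inequality holds on $O+\mathbb B(r)$. The second holds on $(O-rv)\cap\{\langle e_k,\cdot\rangle\ge0\}$. Both therefore hold on $O$ and at the earlier points $p_j$. Both are tight at $p_k$, and the old inequalities have the same slack at $p_k$ as at $p$. Thus
$$p_k-x_k=\nu+\nu'+(s+\theta\|s\|e_k)$$
is an inner normal to the new polyhedron at $p_k$, so $p_k$ is the projection of $x_k$. Also $p\in O-rv_+$, so (10) persists with $v_+$. Later polyhedra are smaller and still contain $p_k$. This proves claim 1.

The second normal in (11), once normalized, has $e_k$-component $\theta/\sqrt{1+\theta^2}\ge\theta/2$. For $u=\nu'/\|\nu'\|$ we have $\langle u,p\rangle=\min_O\langle u,\cdot\rangle-r$. Since $p+rv_+\in O$, this gives $\langle u,v_+\rangle\ge1$, and later updates preserve the inequality. This proves claim 2.

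Finally, $\|s\|\le\|p-x_k\|\le\operatorname{dist}(x_k,O)\le5hr$, so $\|v_+-v\|\le5h\theta^2$. The point $p+rv_+$ minimizes $\langle s,\cdot\rangle$ on $O$, while $p\in O+\mathbb B(r)$. Hence $\langle s,v_+\rangle\le\|s\|$. As in the perceptron bound,
$$\|v_+\|^2-\|v\|^2\le2\langle v_+,v_+-v\rangle\le10h\theta^2.$$
Summing both estimates proves claim 3. ∎

### 5.6 Proof of Lemma 4

Fix $\theta\in(0,1]$. We first associate a function with an arbitrary sequence $x_1,\dots,x_N$. Write $\sigma_S(u)=\min_{y\in S}\langle u,y\rangle$ and $\rho_i=2i\eta_i$. Put $O_{\rm root}=O_\circ$ and $A_{\rm root}=O_\circ+\mathbb B(\rho_h)$.

**Opening a node.** Open a non-root node $I$ of height $i$ just before its first leaf. If it is a first child, let $O_I$ be the set $O$ of its parent. Otherwise let $O_I=O'_J$, where $J$ is its sibling and $O'_J$ is defined below.

For $l=1,\dots,m$, run Lemma 6 with $O=O_I$ and $r_l=2^{m-l}\eta_i$. Register $x_k$ exactly when $k\in I$ and $\operatorname{dist}(x_k,O_I)\le5hr_l$. Call the resulting polyhedron $P_I^l$.

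**Closing a node.** After the last leaf of $I$, let $U_I$ consist of the vectors $e_k$, $k\in I$, and all unit normals produced by Lemma 6 at $I$ and its descendants. In the coordinates $e_1,\dots,e_N$, let $w_I$ be the coordinatewise maximum of $U_I$. Let $\bar v_I$ be the coordinatewise maximum of the vectors $v$ from the same runs, and put
$$w'_I=\bar v_I+\frac2\theta\sum_{k\in I}e_k.$$
Every $w$ in the segment $[w_I,w_I']$ satisfies $\langle u,w\rangle\ge1$ for all $u\in U_I$. There are at most $mh2^i$ registrations in the subtree, so
$$\|w_I\|\lesssim2^{i/2},\qquad\|\bar v_I\|\lesssim\min\{2^i\theta^2,\ 2^{i/2}\theta\}.\tag{12}$$
Using Minkowski sums, define
$$\mathcal M_I=\frac h{h-1}\Big(3h\eta_i\,[w_I,w_I']+\sum_{J\text{ child of }I}\mathcal M_J\Big),\qquad O_I'=O_I+\mathcal M_I.$$

Add to $P_I^m$ the inequalities $\langle u,y\rangle\ge\sigma_{O_I}(u)-\eta_i$ for $u\in U_I$. They hold on $O_I+\mathbb B(r_m)$, so they change no registered projection. Finally, set
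$$A_I^l=P_I^l+\mathbb B(\rho_i),\qquad Z_I=\{y:\langle u,y\rangle\ge\sigma_{O_I'}(u)-\rho_i\ \ \forall u\in U_I\}.$$
The sets $O_I$ and $O_I'$ decrease in the order in which they are created. Moreover,
$$A_I^l\supset O_I+\mathbb B(\rho_i),\qquad Z_I\supset O_I'+\mathbb B(\rho_i).\tag{13}$$

**Conditions (S1)–(S3).** On $Z_I$ we have $\langle u,y\rangle\ge\sigma_{O_I}(u)$ for all $u\in U_I$. Every inequality of $P_I^l$ has its normal in $U_I$ and holds on $O_I$. This proves (S1).

On $A_I$ we have $\langle u,y\rangle\ge\sigma_{O_I}(u)-\eta_i-\rho_i$. So, on the left side of (S2) and for $u\in U_J$,
$$\langle u,y\rangle\ge\sigma_{O_I}(u)+\sum_{J'\text{ child of }I}\sigma_{\mathcal M_{J'}}(u)+3h\eta_i-\rho_i-4\eta_i\ge\sigma_{O_J'}(u).$$
This proves (S2).

Choose the endpoint $w_J$ of every segment. By (12), $\eta_j\le2^{j/2}$ and $(h/(h-1))^h\le4$, this gives a point $y_I\in\mathcal M_I$ with $\|y_I\|\lesssim\tau_i$. If $x\in A_I$, then $x+y_I+\eta_iw_I\in Z_I\subset Z_J$. This proves (S3) for non-root $I$.

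For the root, let $\mathcal M$ be the sum of the sets $\mathcal M_J$ of its two children. Then $O_\circ+\mathcal M$ lies in every set constructed, and $\mathcal M$ contains a point of norm $\lesssim N$. This completes (S3). Let $f$ be the function of Lemma 5.

**A nearby minimizer.** Every point of $\mathcal M$ minimizes $f$, and one has norm $\lesssim N$. Choosing instead all endpoints $w_J'$ gives a point of norm
$$\lesssim\sum_{i<h}\eta_i\Big(\frac{\sqrt N}\theta+\frac N{2^i}\min\{2^i\theta^2,2^{i/2}\theta\}\Big)\lesssim\frac{\bar\eta\sqrt N}\theta+\min\{\bar\eta N\theta^2,\ N\theta\}.$$
The choice $\theta=N^{-1/6}$ gives $\bar\eta N^{2/3}$. If $\bar\eta\le\sqrt N$, the choice $\theta=\bar\eta^{1/2}N^{-1/4}$ gives $\bar\eta^{1/2}N^{3/4}$. For larger $\bar\eta$, the bound $N$ is already smaller than this. Fix the best choice. Since $F(0,0)=0$, we also have $f(0)\le2\bar t\lesssim N$. This proves property 3.

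**Large gradients at the queries.** For the leaf $I=\{k\}$, we have $\langle e_k,y\rangle\ge3h$ on $Z_I$, whereas $\langle e_k,x_k\rangle=0$. Thus $\lambda(x_k)$ precedes the end of the interval of this leaf. Lemma 5 gives property 2.

**The answer at $x_k$ does not depend on later points.** Compare two sequences with the same first $k$ terms. Put $x=x_k$, and let $t=\lambda(x)$ in the first construction.

Nodes whose leaves are all at most $k$ have the same sets in both constructions. Nodes whose leaves all exceed $k$ have not begun at time $t$. The projection of $x$ onto $A_{\rm root}$ is the same in both constructions. It remains to consider the non-root nodes containing both $k$ and $k+1$, which we call *open*. Their exit slots have not begun.

Let $I$ be open, of height $i$. We claim that $x$ is registered in every entry slot of $I$ that has begun. For the first slot, $t\ge0$ and the root constraint give $\operatorname{dist}(x,O_I)\lesssim N$, so this distance is at most $r_1$ for large $h$. If slot $l$ has finished and $x$ is registered there, Lemma 6 gives
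$$\operatorname{dist}(x,O_I)\le\eta_i+\rho_i+r_l\le(2i+2)r_l.\tag{14}$$
For $l<m$ this is at most $5hr_{l+1}$, which proves the claim by induction. By Lemma 6, the projections of $x$ onto all these entry sets agree in the two constructions.

Only the penalties of open nodes with $t>t_I$ can now differ to first order at $(x,t)$. If there are such nodes, let $I$ be the lowest one and $i$ its height. Constraints of height at most $i$ contain none of these penalties, so their contributions to $F$ agree to first order.

By (14) with $l=m$, we have $x\in O_I+\mathbb B(\rho_{i+1})$. A constraint of height above $i$ that has begun is the root constraint, an entry constraint of an ancestor of $I$, or a constraint of a node preceding $I$. By (13) and the nesting of the sets $O$, its set contains $x$ in both constructions. Bound (8) also holds in both: the penalties of closed nodes coincide, and those of open nodes are bounded by (7), using the common distances to their last entry sets. Each such constraint thus has $z\le1/5$ and contributes nothing near $(x,t)$.

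Hence $F$ and its first derivatives at $(x,t)$ agree in the two constructions. By Lemma 5, so do $f(x)$ and $\nabla f(x)$.

Finally, given a deterministic method, let $x_{k+1}$ be its next query after it receives these well-defined answers at $x_1,\dots,x_k$. The function associated with the resulting sequence reproduces all the answers. ∎

### 5.7 Proof of Theorem 3

Translate so that $x_0=0$. Apply Lemma 4 with $\bar\eta=Q_0/Q_1$, and let $\Gamma=h^C$ dominate all its hidden factors. Set
$$s=2\Gamma^2\varepsilon/L_0,\qquad\hat f(x)=2\Gamma\varepsilon s\,f(x/s).$$
A deterministic method for $\hat f$ induces one for $f$, and its first $N$ queries have $\|\nabla\hat f\|\ge2\varepsilon$. Almost everywhere,
$$\|\nabla^2\hat f\|\le\frac{2\Gamma^2\varepsilon}s+\frac\Gamma{s\bar\eta}\|\nabla\hat f\|\le L_0+L_1\|\nabla\hat f\|.$$
Integrating along almost every segment and using continuity gives Assumption 2.

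The function $\hat f$ has a minimizer in $\mathbb B(R)$ provided that
$$2\Gamma^3\min\{N,\ \bar\eta^{1/2}N^{3/4},\ \bar\eta N^{2/3}\}\le Q_0.$$
This allows a power of two
$$N=\tilde\Omega\big(\max\{Q_0,\ (Q_0Q_1)^{2/3},\ Q_1^{3/2}\}\big).$$
If $Q_0$ is below an absolute constant, the lower bound is trivial. Theorem 1 gives the matching upper bound. Theorem 2 gives the separation, because $Q_1^{6/5}=(Q_1^{3/2})^{4/5}$.

For the last assertion, take $\bar\eta=\infty$. Then $\hat f$ has an $L_0$-Lipschitz gradient and $\hat f(0)-\hat f^*\le4\Gamma^4N\varepsilon^2/L_0$. This is at most $\Delta$ for some $N$ of order $L_0\Delta/\varepsilon^2$, up to logarithmic factors. ∎
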